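# Saturation of the asynchronous MCMC sampler for sparse Bayesian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous sampler of Atchadé and Wang is an approximate MCMC method for spike and slab posteriors, whose speed depends on visiting sparse models. We ask how many variables its invariant distribution selects. In high-dimensional linear regression, with the recommended tuning, it selects almost all of them. For a fixed block size and $p$ polynomial in $n$, the selected fraction tends to one whenever $p/n\to\infty$, for every design and every response. For Gaussian designs the fraction jumps from zero to one at $p/n=1$. The failure persists when the approximate inclusion probabilities are replaced by exact ones. The sampler is then exact with blocks of size one, but with blocks of size two it selects almost every variable once $p/n>2\mathsf u+2$, where $\mathsf u$ is the exponent of the sparsity prior.

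## 1. Introduction

Spike and slab priors are a standard tool for Bayesian variable selection, but their posteriors are expensive to sample. Consider a response $Y\in\mathbb R^n$, a design $X\in\mathbb R^{n\times p}$ with columns of norm $\sqrt n$, and a known noise variance $\sigma^2$. A model $\delta\subseteq[p]=\{1,\dots,p\}$ receives prior weight proportional to $p^{-\mathsf u|\delta|}$, where $\mathsf u>1$. With the pseudo-prior construction of [2, 3], the posterior is
$$
\Pi(\delta,\theta)\propto\Big(p^{-\mathsf u}\sqrt{\tfrac{\rho_1}{\rho_0}}\Big)^{|\delta|}\exp\Big(-\frac{\rho_0}{2}\sum_{j\notin\delta}\theta_j^2-\frac{\rho_1}{2}\sum_{j\in\delta}\theta_j^2-\frac{\|Y-X_\delta\theta_\delta\|^2}{2\sigma^2}\Big).\tag{1}
$$

Atchadé and Wang [1] proposed a fast approximate sampler for (1). It draws $\theta$ given $\delta$, erases a random block of $J$ variables from the model, and decides independently which members of the block to include. Their regression theorem concerns the inclusion probabilities of the relevant variables. Yet the cost of an iteration and the value of the output both depend on the irrelevant variables staying out. This leads to our question: *how large is a model drawn from the invariant distribution?*

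### 1.1. Main contributions

We work with the tuning $\rho_1=1$, $\rho_0=n/\sigma^2$ recommended and analyzed in [1].

* For every design and response, and fixed $J$, the invariant distribution omits at most $O(n)+pn^{-1/2+\varepsilon}$ variables (Theorem 1). We call the selection of almost every variable *saturation*.
* For Gaussian designs, saturation begins exactly at $p/n=1$ (Theorem 3).
* Erasing the block is enough to cause it. With exact Gibbs probabilities and any fixed $J\ge2$, saturation occurs for $p/n>2\mathsf u+2$. This constant is sharp for $Y=0$ (Theorem 4).
* When $p/n$ is bounded, a sparse start hides saturation for exponentially long (Proposition 5). When $p\ge n^{1+\alpha}$, the original sampler saturates from every start within $n^{o(1)}$ sweeps (Theorem 6).

It follows that the bound in Theorem 5 of [1] is false as stated (Corollary 7). Here and below, numbered statements of [1] are those of the arXiv version.

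### 1.2. Related work

Asynchronous Gibbs sampling is known to fail on particular targets. It can diverge on Gaussian distributions [8], and De Sa, Olukotun and Ré [5] constructed examples with bias and with exponentially slow mixing. Under Dobrushin's condition its bias is small [4, 5], and a Metropolis correction is studied in [13]. Our results concern a standard statistical model, and the first of them holds for all data sets.

For variable selection, Pati [11] showed that parallel variational updates can be locally unstable where sequential ones are stable. Vogels et al. [15] study another sampler that flips several indicators at once, and prove that its bias vanishes with the flip rate. Samplers with accuracy guarantees are given in [9, 10, 17]. We know of no earlier analysis of the model size under the sampler of [1], other than Lemma 7 of that paper, which we discuss in Section 3.4. Our proof of Theorem 1 adapts the coupling method of Holley [7].

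### 1.3. Outline

Section 2 describes the sampler and Section 3 states the results. Section 4 lists what remains open. All proofs are in the appendices.

### 1.4. Notations

For $S\subseteq[p]$, a subscript $S$ extracts columns of a matrix or coordinates of a vector. A prime on a matrix or vector denotes transposition. The symbol $\preceq$ denotes the semidefinite order for matrices, and stochastic order under inclusion for laws of random sets. The standard normal upper tail is $\bar\Phi$.

The parameters $\sigma$ and $\mathsf u$ are fixed and $n$ is large. Positive constants $c,C$ may depend on fixed parameters and may change between appearances. "With high probability" (w.h.p.) means with probability tending to one under the law of the data. The symbols $\mathbb P,\mathbb E$ refer to the sampler, and $\mathbb P_\star,\mathbb E_\star$ to the data.

## 2. The asynchronous sampler

We rescale by setting
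$$
x=\frac X{\sqrt n},\qquad y=\frac Y\sigma,\qquad \tau=\frac{\sqrt n}\sigma,\qquad t=\tau\theta,\qquad \mathsf a=\mathsf u\log p+\log\tau .
$$
The columns $x_j$ are then unit vectors. Put $\Sigma_S=(\tau^{-2}I+x_S'x_S)^{-1}$.

**Algorithm 1.** Given the current model $\delta$, produce the next model $\delta^+$ as follows.

* **(STEP 1)** Draw $t_\delta\sim\mathbf N(\Sigma_\delta x_\delta'y,\Sigma_\delta)$. Independently draw $t_j\sim\mathbf N(0,1)$ for each $j\notin\delta$.
* **(STEP 2)** Draw a uniform subset $\mathsf J\subseteq[p]$ of size $J$. Set $\vartheta=\delta\setminus\mathsf J$ and $g_j=\langle x_j,y-x_\vartheta t_\vartheta\rangle$ for $j\in\mathsf J$.
* **(STEP 3)** Draw independent standard logistic variables $\xi_j$, and set $\delta^+=\vartheta\cup\{j\in\mathsf J:\xi_j\le\Lambda_j\}$.

We consider two rules for the log-odds $\Lambda_j$:
$$
\Lambda_j=-\mathsf a+t_jg_j-\frac{t_j^2}{2\tau^2}+\frac{t_j^2}{2}(1+g_j^2),\tag{AW}
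$$
$$
\Lambda_j=-\mathsf a+t_jg_j-\frac{t_j^2}{2\tau^2}.\tag{G}
$$
Rule (AW) gives Algorithm 2 of [1], in the form analyzed in Section 3.1 there. Rule (G) uses the exact conditional log-odds under (1) of adding $j$ to $\vartheta$. With $J=1$ it gives an exact Gibbs sampler.

Under either rule, the chain of models $\{\delta^{(k)}\}$ is irreducible and aperiodic. We write $\tilde\Pi$ for its invariant distribution and $\tilde{\mathbb E}$ for expectation in stationarity. From now on $\Pi$ denotes the $\delta$-marginal of (1):
$$
\Pi(\delta)\propto p^{-\mathsf u|\delta|}(\det L_\delta)^{-1/2}e^{-y'L_\delta^{-1}y/2},\qquad L_S=I_n+\tau^2x_Sx_S'.\tag{2}
$$
Comparison with the empty model gives $\Pi(|\delta|\ge k)\le e^{1+\|y\|^2/2}p^{-(\mathsf u-1)k}$. Hence, for every design,
$$
\|Y\|^2=O(n)\quad\Longrightarrow\quad \Pi\text{ concentrates on models of size }O(n/\log p).\tag{3}
$$

The following informal calculation explains why $\tilde\Pi$ is different. Once $|\delta|$ exceeds $n$, the data no longer determine the selected coefficients, and they fluctuate on the prior scale $\tau$. A variable exits only if its coefficient falls near zero, which has probability about $n^{-1/2}$. An exact sampler compensates by making entry about $p^{\mathsf u}$ times rarer still.

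Under (AW), however, a variable is likely to enter once the product of two Gaussians, $t_jg_j$, exceeds $\sqrt{2\mathsf a}$. This has probability $e^{-O(\sqrt{\log n})}$. Under (G), an erased variable $i$ adds $\langle x_i,x_j\rangle t_i$ to $g_j$. Entry then requires a product of three roughly standard Gaussians to exceed a multiple of $\mathsf a$, which has probability $e^{-O((\log n)^{2/3})}$. Both probabilities are much larger than $n^{-1/2}$.

## 3. Saturation of the invariant distribution

Our first result makes no assumption on the data.

**Theorem 1.** *Use rule (AW), and fix $J\ge1$, $b>1$ and $\varepsilon>0$. There are constants $C,n_0$, depending only on $J,b,\varepsilon,\mathsf u,\sigma$, such that for all $n\ge n_0$, all $J\le p\le n^b$, every design and every response,*
$$
\tilde\Pi\Big(p-|\delta|>Cn+pn^{-1/2+\varepsilon}\Big)\le e^{-n}.
$$

*Proof.* See Appendix A. ∎

**Remark 2.** If also $p/n\to\infty$ and $\|Y\|^2=O(n)$, then (3) gives $\|\tilde\Pi-\Pi\|_{\rm tv}\to1$. A term of order $n$ is necessary in the theorem. Indeed, suppose that each of $n-1$ columns is orthogonal to $Y$ and to all other columns. These variables have $g_j=0$ and a centered $t_j$ of variance at most one, so their inclusion probabilities tend to zero.

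### 3.1. The threshold for Gaussian designs

**H1.** *The columns $x_1,\dots,x_p$ are independent and uniform on the unit sphere. Equivalently, $X$ is a standard Gaussian matrix with normalized columns.*

**H2.** *The block size $J$ is fixed, $p/n\to\gamma\in(0,\infty)$, and $\|Y\|^2\le C_0n$ for a fixed $C_0$.*

Under H2, our statements hold simultaneously for all such $Y$.

**Theorem 3.** *Assume H1 and H2, use rule (AW), and fix $\varepsilon>0$.*

1. *If $\gamma<1$, then w.h.p. $\tilde{\mathbb E}|\delta|\le\varepsilon p$.*
2. *If $\gamma>1$, then w.h.p.*
$$
n^{-1/2-\varepsilon}\le\min_{j}\tilde\Pi(j\notin\delta)\le\frac1p\sum_{j=1}^p\tilde\Pi(j\notin\delta)\le n^{-1/2+\varepsilon}.\tag{4}
$$

*Proof.* See Appendix B. ∎

The threshold does not depend on $\mathsf u$, so no fixed exponent in the sparsity prior prevents saturation.

### 3.2. Exact inclusion probabilities

It is natural to blame the approximation in (AW). The next result removes that approximation and keeps only the erasure of the block.

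**Theorem 4.** *Assume H1 and H2, and use rule (G) with $J\ge2$.*

1. *If $\gamma>2\mathsf u+2$, then (4) holds w.h.p. for each $\varepsilon>0$. In particular, $\|\tilde\Pi-\Pi\|_{\rm tv}\to1$ in probability.*
2. *If $\gamma<2\mathsf u+2$ and $Y=0$, then $\|\tilde\Pi-\Pi\|_{\rm tv}\to0$ in probability.*

*Proof.* See Appendix B. ∎

Thus passing from $J=1$ to $J=2$ turns an exact sampler into one that selects almost everything. This happens although all correlations between columns are $O(\sqrt{\log n/n})$.

### 3.3. Time to saturation

**Proposition 5.** *Assume H1 and H2, use either rule, and fix $\varepsilon>0$. W.h.p. the chain started from the empty model satisfies*
$$
\mathbb P\Big(\max_{k\le e^n}|\delta^{(k)}|>\varepsilon n\Big)\le e^{-n}.
$$

*Proof.* See Appendix B. ∎

In the saturated regimes of Theorems 3 and 4, the total variation mixing time therefore exceeds $e^n$. The regression experiments of [1] use $p=2n$, where short runs from a sparse start should not be expected to reveal saturation. In higher dimension it appears quickly.

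**Theorem 6.** *Assume H1 and use rule (AW). Suppose that $n^{1+\alpha}\le p\le n^b$ for fixed $\alpha,b>0$. Let $Y=X\theta_\star+\sigma Z$, where $\theta_\star\in\mathbb R^p$ is arbitrary and $Z\sim\mathbf N(0,I_n)$ is independent of $X$. Fix $\varepsilon>0$. W.h.p., for every $1\le J\le n$, every initial model and every $k\ge n^\varepsilon p/J$,*
$$
\mathbb E\big[p-|\delta^{(k)}|\big]\le n^\varepsilon\big(n+pn^{-1/2}\big).
$$

*Proof.* See Appendix C. ∎

This covers both block sizes suggested in [1], namely $J=100$ and a small multiple of $n$.

### 3.4. Consequence for the regression theorem of Atchadé and Wang

Theorem 5 of [1] assumes sub-Gaussian noise, bounded $n/p$, and $|\langle X_i,X_j\rangle|\le\sqrt{c_0n\log p}$ for $i\ne j$. For a fixed signal and fixed $J$, its other hypotheses hold once $\mathsf u$ is a large constant and $n$ exceeds a power of $\log p$. It asserts that the chain started from the empty model satisfies, for all $k\ge1$,
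$$
\mathbb E_\star\max_{j:\theta_{\star j}\ne0}\big|\mathbb P(j\in\delta^{(k)})-\Pi(j\in\delta)\big|\le\Big(1-\frac{3J}{10p}\Big)^k+10\Big(e^{-c\sqrt n}+\frac1p\Big).\tag{5}
$$

**Corollary 7.** *Use rule (AW), and fix $J\ge1$ and $\mathsf u\ge5$. Let $p=2n$ and $Y=X_1+\sigma Z$ with $Z\sim\mathbf N(0,I_n)$. There are deterministic designs satisfying the coherence condition above such that w.h.p.*
$$
\Pi(\delta=\{1\})\ge1-\frac1p,\qquad \tilde{\mathbb E}|\delta|\ge p-2n^{0.6},\qquad \tilde\Pi(1\notin\delta)\ge n^{-0.6}.
$$
*For each large $n$, the bound (5) therefore fails for all large $k$.*

*Proof.* See Appendix B. ∎

The gap is in Lemma 7 of [1], which claims that the chain stays sparse uniformly in time. Its proof multiplies bounds on individual false inclusions without counting the opportunities for them to occur. Our results do not contradict the weaker claim that relevant variables are included with probability tending to one. They show that almost all irrelevant variables are included too.

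## 4. Some concluding remarks

Saturation is driven by models with more than $n$ variables, which have negligible posterior mass. Checking an approximate kernel only where the posterior lives will therefore miss this mechanism. Starting a second chain from the full model is a simple way to look for it.

Our results are asymptotic, use the recommended tuning, and assume exact draws in STEP 1. They do not cover the stochastic gradient variant of [1]. For rule (G), Theorem 4 identifies the best threshold valid for all responses. We have not determined what happens under (G) for noisy responses when $1\le\gamma\le2\mathsf u+2$.

## Appendix A. Proof of Theorem 1

Paragraphs (a) and (b) are also used in later proofs.

**(a) Gaussian identities.** Put $h_j(S)=\tau^2x_j'L_S^{-1}x_j$, which is nonincreasing in $S$. The Woodbury formula and the determinant lemma give
$$
L_S^{-1}=I-x_S\Sigma_Sx_S',\qquad \det L_{S\cup\{j\}}=(1+h_j(S))\det L_S\quad(j\notin S).\tag{6}
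$$
Fix $\delta$ and $\mathsf J$. For $S\subseteq\delta$, the conditional covariance of $t_S$ given the other coordinates is $\Sigma_S$. Taking $S=\vartheta\cup\{j\}$ and then $S=\vartheta$, we obtain
$$
\operatorname{Var}(t_j\mid t_{\mathsf J\setminus\{j\}})=\frac{\tau^2}{1+h_j(\vartheta)}\qquad(j\in\delta\cap\mathsf J),\tag{7}
$$
$$
\operatorname{Cov}(y-x_\vartheta t_\vartheta\mid t_{\delta\cap\mathsf J})=I-L_\vartheta^{-1},\qquad \operatorname{Var}(g_j\mid t_{\delta\cap\mathsf J})=1-\frac{h_j(\vartheta)}{\tau^2}.\tag{8}
$$

**(b) Exit and entry under (AW).** For $\tau^2\ge2$, completing the square gives
$$
\Lambda_j\ge-\mathsf a-\tfrac12+\tfrac14t_j^2+\tfrac12(1+t_jg_j)^2.\tag{9}
$$
A variable $j\in\delta\cap\mathsf J$ can therefore exit only on the event $E_j=\{\xi_j>-\mathsf a-\frac12+\frac14t_j^2\}$. If $t_j$ is Gaussian with any mean and standard deviation $s$, then
$$
\mathbb P(E_j)\le\frac1s\int\min\big(1,e^{\mathsf a+1/2-v^2/4}\big)\,dv\le\frac{C\sqrt{\mathsf a}}s.\tag{10}
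$$
For $j\in\mathsf J\setminus\delta$, the pairs $(t_j,\xi_j)$ are independent of each other and of $g$. By (9), $\Lambda_j\ge0$ when $t_jg_j\ge\sqrt{2\mathsf a+1}$. Hence
$$
\mathbb P(j\in\delta^+\mid g)\ge\tfrac12\bar\Phi\big(\sqrt{2\mathsf a+1}/M\big)\quad\text{on }\{|g_j|\ge M\}.\tag{11}
$$

**(c) Simultaneous entry.** Let $S\subseteq\mathsf J\setminus\delta$ satisfy $h_j(\vartheta)\le\tau^2/2$ for all $j\in S$. We claim that, for some $C_1$ depending only on $J$,
$$
\mathbb P\big(S\subseteq\delta^+\mid(t_i,\xi_i)_{i\in\delta\cap\mathsf J}\big)\ge e^{-C_1\sqrt{\mathsf a}}.\tag{12}
$$
By (8), $g_S$ is conditionally an affine function of a vector $V\sim\mathbf N(0,I_{|S|})$, and each $g_j$ has variance at least $1/2$. Put $M=\mathsf a^{1/4}$ and $R=4JM$.

If $V$ had law $\mathbf N(0,R^2I)$ instead, each event $\{|g_j|<M\}$ would have probability at most $1/(2J)$. By Markov's inequality, the event
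$$
\Big\{\min_{j\in S}|g_j|\ge M,\ \|V\|^2\le4JR^2\Big\}
$$
would then have probability at least $1/4$. On this event, the density of $\mathbf N(0,I)$ is at least $e^{-2JR^2}$ times that of $\mathbf N(0,R^2I)$. Its true probability is therefore at least $\frac14e^{-2JR^2}$. Applying (11) independently to each $j\in S$ proves (12).

**(d) A comparison chain.** It suffices to prove the theorem with $2\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/4$. Set
$$
\lambda=\tau n^{-\varepsilon},\qquad\omega=n^{\varepsilon/J},\qquad\kappa=J^{-1}e^{-C_1\sqrt{\mathsf a}}.
$$
Since $\mathsf a=O(\log n)$, we have $\kappa=n^{-o(1)}$. For the same reason we can fix a constant $\beta$ such that, for large $n$,
$$
(2\lambda)^J\big(\omega/(2J)\big)^{-\beta}\le e^{-J(\mathsf a+2)}.\tag{13}
$$
Define a distribution on models by
$$
\nu(S)\propto\lambda^{|S|}(\det L_S)^{-\beta}.
$$

We construct a move $\check\delta\mapsto\check\delta^+$ that preserves $\nu$. Draw a uniform block $\mathsf J$ and put $\check\vartheta=\check\delta\setminus\mathsf J$. The $J$ numbers $h_j(\check\vartheta)$, $j\in\mathsf J$, miss at least one of the intervals $(\omega^k,\omega^{k+1}]$, $0\le k\le J$. Let $H=\omega^k$ for the least such $k$, so that $1\le H\le n^\varepsilon$. Partition the block into
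$$
A=\{j\in\mathsf J:h_j(\check\vartheta)\le H\},\qquad U=\{j\in\mathsf J:h_j(\check\vartheta)>\omega H\}.
$$
Visit the elements of $A$ in increasing order. With probability $\kappa$, redraw the visited indicator from its conditional law under $\nu$, and otherwise leave it unchanged. Then redraw the indicators in $U$ jointly from their conditional law under $\nu$. The partition depends only on $\mathsf J$ and on the unchanged set $\check\vartheta$, so this move preserves $\nu$.

**(e) The coupling.** Let $\check\delta\subseteq\delta$, and use the same block in both chains. Let $\mu$ be the product law on subsets of $\mathsf J$ with inclusion probabilities
$$
1-\frac\kappa{1+\lambda}\ \text{ on }A\cap\delta,\qquad\kappa\ \text{ on }A\setminus\delta,\qquad e^{-\mathsf a-2}\ \text{ on }U.
$$
We show that
$$
\operatorname{Law}(\check\delta^+\cap\mathsf J)\preceq\mu\preceq\operatorname{Law}(\delta^+\cap\mathsf J).\tag{14}
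$$

*First inequality.* By (6), all conditional inclusion odds under $\nu$ are at most $\lambda$. Given the earlier updates, each $j\in A$ thus ends absent with probability at least $\kappa/(1+\lambda)$. Each $j\in A\setminus\delta$ starts absent, so it ends present with probability at most $\kappa$.

Let $A_1\subseteq A$ be the outcome on $A$. Since $\tau^2x_ix_i'\preceq h_i(\check\vartheta)L_{\check\vartheta}$, we have $L_{\check\vartheta\cup A_1}\preceq2JHL_{\check\vartheta}$. Hence $h_j(\check\vartheta\cup A_1)\ge\omega/(2J)$ for $j\in U$. By (6) and (13), the outcome on $U$ is nonempty with conditional probability at most $e^{-J(\mathsf a+2)}$. Under $\mu$, all of $U$ is present with at least this probability. Coupling the updates in order proves the first inequality.

*Second inequality.* Since $\vartheta\supseteq\check\vartheta$, we have $h_j(\vartheta)\le n^\varepsilon$ on $A$. For $j\in A\cap\delta$, equations (7) and (10) give
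$$
\mathbb P\big(E_j\mid(t_i,\xi_i)_{i\in\mathsf J\setminus\{j\}}\big)\le\frac{C\sqrt{\mathsf a}\,n^{\varepsilon/2}}\tau\le\frac\kappa{1+\lambda}.
$$
Given which of these events occur, (12) shows that all of $A\setminus\delta$ enters with probability at least $J\kappa$. This is at least the $\mu$-probability that any element of $A\setminus\delta$ is present.

Finally, by (9), each $j\in U$ belongs to $\delta^+$ when $\xi_j\le-\mathsf a-\frac12$. These events have probability at least $e^{-\mathsf a-2}$. They are independent of each other and of the events used for $A$. This proves (14).

By Strassen's theorem [12], stochastically ordered laws admit an ordered coupling. We can therefore run the two chains with $\check\delta^{(k)}\subseteq\delta^{(k)}$ for all $k$, starting from $\check\delta^{(0)}\sim\nu$ and $\delta^{(0)}=[p]$. Letting $k\to\infty$ gives $\nu\preceq\tilde\Pi$.

**(f) Conclusion.** For every $S$ we have $1\le\det L_S\le(1+\tau^2p)^n$. Thus $\nu$ is pointwise at most $(1+\tau^2p)^{\beta n}$ times the product law with inclusion odds $\lambda$. Under that product law, $n^{\varepsilon(p-|S|)}$ has mean at most $\exp(pn^\varepsilon/\lambda)$. Markov's inequality now gives
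$$
\tilde\Pi(p-|\delta|\ge m)\le\exp\Big(\beta n\log(1+\tau^2p)+\sigma pn^{-1/2+2\varepsilon}-\varepsilon m\log n\Big).
$$
For $m=Cn+pn^{-1/2+2\varepsilon}$ with $C$ large, the right side is at most $e^{-n}$. ∎

## Appendix B. Proofs of Theorems 3 and 4, Proposition 5 and Corollary 7

We may assume that $\varepsilon$ is small. We work on the event of Lemma 9 in Appendix D, applied with $\varepsilon/2$ to all subsets of $[p]$, and with the two values of $M$ needed below. Write $B=|\delta^+\setminus\delta|$ and $D=|\delta\setminus\delta^+|$ for the numbers of entries and exits.

**Lemma 8.** *Under H1 and H2, the following bounds hold uniformly in $\delta$ and $Y$. They apply to both rules unless stated otherwise.*

1. *If $|\delta|\le(1-\varepsilon)n$, then $\mathbb P(\delta^+\cap\mathsf J\ne\emptyset)=o(1)$.*
2. *If $|\delta|\ge(1+\varepsilon)n$, then $\mathbb P(D\ge k)\le n^{-k/2+o(1)}$ for $1\le k\le J$.*
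3. *If $|\delta|\ge(1+\varepsilon)n$, or if $Y=0$, then $\mathbb P(j\notin\delta^+\mid\mathsf J)\ge n^{-1/2-o(1)}$ for each $j\in\delta\cap\mathsf J$.*
4. *If $|\delta|\ge(1+\varepsilon)n$, then $\mathbb P(B\ge1)\ge n^{-\varepsilon}(1-|\delta|/p)$. Under (G) this requires $J\ge2$.*
5. *If $|\delta|\le(1-\varepsilon)p$, then $\mathbb P(B>D)\ge ce^{-\mathsf a}$. Under (AW), if also $|\delta|\ge\varepsilon n$, then $\mathbb P(B>D)\ge n^{-\varepsilon}$.*

*Proof.* The residual $r=y-x_\delta t_\delta$ has law $\mathbf N(L_\delta^{-1}y,I-L_\delta^{-1})$. For $j\in\mathsf J$,
$$
g_j=t_j\mathbf 1_{\{j\in\delta\}}+w_j,\qquad w_j=\langle x_j,r\rangle+\sum_{i\in\delta\cap\mathsf J,\ i\ne j}\langle x_j,x_i\rangle t_i.\tag{15}
$$

*Part 1.* Lemma 9(a) gives $\Sigma_\delta\preceq CI$ and $\|x\|\le C$. Hence $\mathbb E\|t\|^2+\mathbb E\|x'r\|^2\le Cn$. The block is uniform and independent of $t$, so (15) gives $\mathbb E\sum_{j\in\mathsf J}(t_j^2+g_j^2)\le C$. With probability $1-o(1)$, all these $|t_j|$ and $|g_j|$ are at most $\mathsf a^{1/5}$. In that case $\Lambda_j\le-\mathsf a/2$ throughout the block.

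*Part 2.* Lemma 9(a) gives $L_\delta\succeq L_\vartheta\succeq c\tau^2I$, so $h_j(\vartheta)\le C$ and $\|L_\delta^{-1}y\|\le C$. The mean $\tau^2x_\delta'L_\delta^{-1}y$ of $t_\delta$ has norm at most $C\sqrt n$, and each $t_i$ has variance at most $\tau^2$. By Lemma 9(b), given the block, $w_j$ has mean and standard deviation $O(\sqrt{\log n})$. With $m=\log^2n$, it follows that
$$
\mathbb P(|w_j|>m\mid\mathsf J)\le e^{-m}.\tag{16}
$$
Also $\mathbb P(\xi_j>m)\le e^{-m}$. Outside these two events, the exit of $j$ requires $t_j^2/2-m|t_j|\le\mathsf a+m$, and hence $|t_j|\le3m$. By (7), the conditional density of $t_j$ given the other block coordinates is at most $C/\tau$. Therefore
$$
\mathbb P(D\ge k)\le2^J(Cm/\tau)^k+2Je^{-m}.
$$

*Part 3.* In the first case, $t_j$ has mean $O(\tau)$ and standard deviation in $[c\tau,\tau]$. In the second, it has mean zero and standard deviation at most $\tau$. In both cases $\mathbb P(|t_j|\le1/m)\ge c/(m\tau)$, and (16) holds by the same argument as before. If $|t_j|\le1/m$ and $|w_j|\le m$, then $|t_jg_j|\le2$ and $\Lambda_j\le0$. The variable then exits with probability at least $1/2$.

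*Part 4.* Under (AW), the block contains some $j\notin\delta$ with probability at least $1-|\delta|/p$. By (8), $g_j$ has variance at least $1/2$. Now apply (11) with a large constant $M$.

Under (G), draw the block in random order. Lemma 9(c) shows that, with probability at least $c(1-|\delta|/p)$, its first two elements satisfy
$$
i\in\delta,\qquad j\notin\delta,\qquad|\langle x_i,x_j\rangle|\ge M/\sqrt n.
$$
Fix such a block. By (7), the sum in (15) has standard deviation at least $c_1M$, where $c_1$ does not depend on $M$. Thus $g_j$ has standard deviation at least $M_1=c_1M-1$.

Put $z=\sqrt{(\varepsilon/2)\log n}$. The event
$$
\{|g_j|\ge M_1z,\ \ z\le\operatorname{sign}(g_j)t_j\le\tau\}
$$
has probability at least $\bar\Phi(z)^2/2=n^{-\varepsilon/2-o(1)}$. On it, $\Lambda_j\ge-\mathsf a-\frac12+M_1z^2$. This is nonnegative for a large constant $M$, so $j$ enters with probability at least $1/2$.

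*Part 5.* The block misses $\delta$ with probability at least $c$, and then $D=0$. For $j$ in such a block, the event $\{|t_j|\le1,\ t_jg_j\ge0\}$ has probability at least $1/3$ and implies $\Lambda_j\ge-\mathsf a-1$. This proves the first bound.

If $|\delta|\ge\varepsilon n$, Lemma 9(c) with $M=1$ yields at least $cp$ indices $j\notin\delta$ with $\|x_\delta'x_j\|^2\ge c$. With probability at least $c$, the block misses $\delta$ and contains one of them. Since $\Sigma_\delta\succeq cI$, we then have $\operatorname{Var}(g_j)=x_j'x_\delta\Sigma_\delta x_\delta'x_j\ge c$. The second bound follows from (11) with a large constant $M$. ∎

**Proof of Theorem 3(1).** When $\gamma<1$, Lemma 8(1) applies to every model. In stationarity $|\delta|$ and $|\delta^+|$ have the same mean, and the two sets agree outside $\mathsf J$. Hence
$$
\frac Jp\tilde{\mathbb E}|\delta|=\tilde{\mathbb E}|\delta\cap\mathsf J|=\tilde{\mathbb E}|\delta^+\cap\mathsf J|=o(1).\qquad∎
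$$

**Proof of Theorems 3(2) and 4(1).** Put $s_0=(1+\varepsilon)n$ and $s_1=(1-\varepsilon)p$. For $s_0\le|\delta|\le s_1$, parts 2 and 4 of Lemma 8 give $\mathbb P(B>D)\ge n^{-2\varepsilon}$. With $\lambda=(\frac12-3\varepsilon)\log n$, they also give
$$
\mathbb Ee^{-\lambda(B-D)}\le1-\tfrac12n^{-2\varepsilon}+\sum_{k=1}^Jn^{-3\varepsilon k+o(1)}\le1.
$$
This is the drift hypothesis of Lemma 10 for $F(\delta)=|\delta|$.

From any state, the size can exceed $s_1$ within $p$ steps by increasing at every step. Such a path visits each size at most once. By Lemma 8(5) and the preceding paragraph, this event has probability at least
$$
q=(ce^{-\mathsf a})^{m_0+1}n^{-2\varepsilon p},
$$
where $m_0=\varepsilon n$ under (AW) and $m_0=s_0$ under (G). Since $\mathsf a=(\mathsf u+\frac12)\log n+O(1)$, Lemma 10(b) yields
$$
\frac{\log\tilde\Pi(|\delta|<s_0)}{n\log n}\le-\frac{\gamma-1}2+\chi+O(\varepsilon)+o(1).
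$$
Here $\chi=0$ under (AW) and $\chi=\mathsf u+\frac12$ under (G). The constant in $O(\varepsilon)$ depends only on $\gamma$ and $\mathsf u$. Under the respective hypotheses on $\gamma$, the right side is negative and bounded away from zero for small $\varepsilon$. Thus $\tilde\Pi(|\delta|<s_0)\le e^{-n}$.

The identity $\tilde{\mathbb E}B=\tilde{\mathbb E}D$ and parts 2 and 4 of Lemma 8 now give
$$
n^{-\varepsilon}\,\tilde{\mathbb E}(1-|\delta|/p)\le n^{-1/2+o(1)}+Ce^{-n}.
$$
As $\varepsilon$ is arbitrary, this proves the upper bound in (4).

For the lower bound, a given variable $j$ enters and exits equally often in stationarity. By Lemma 8(3),
$$
\frac Jp\tilde\Pi(j\notin\delta)\ge\frac Jpn^{-1/2-o(1)}\big(1-\tilde\Pi(j\notin\delta)-e^{-n}\big).
$$
This completes (4). The total variation statement follows from (3). ∎

**Proof of Proposition 5.** For $\varepsilon n\le|\delta|\le(1-\varepsilon)n$, Lemma 8(1) gives
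$$
\mathbb P(B>D)=o(1),\qquad\mathbb P(B<D)\ge|\delta|/p-o(1)\ge c.\tag{17}
$$
Hence $\mathbb Ee^{\lambda(B-D)}\le1$ for $\lambda=3/\varepsilon$ and large $n$. Apply Lemma 10(a) with $F(\delta)=-|\delta|$, $s_0=-2\varepsilon n$ and $s_1=-\varepsilon n$. The probability of exceeding size $2\varepsilon n$ by time $e^n$ is at most $e^{-2n+O(1)}$. Now replace $\varepsilon$ by $\varepsilon/2$. ∎

**Proof of Theorem 4(2).** Let $Y=0$ and $|\delta|\le(1-\varepsilon)n$, and fix the block. All $t_j$ and $g_j$ are centered with bounded variance, so each $j\in\delta\cap\mathsf J$ exits with probability $1-o(1)$.

Let $S\subseteq\mathsf J\setminus\delta$, and let $P_\delta$ be the projection onto the span of $x_\delta$. Lemma 9(a), applied to $\delta\cup S$, gives
$$
x_S'L_\delta^{-1}x_S\succeq x_S'(I-P_\delta)x_S\succeq cI.
$$
By Lemma 9(b), $x_S'x_S=I+o(1)$, and the sum in (15) has variance $o(1)$. Thus $\operatorname{Cov}(g_S)\preceq(1-c/2)I$, and
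$$
\mathbb P(S\subseteq\delta^+\mid\mathsf J)\le\mathbb E\,e^{\sum_{j\in S}(-\mathsf a+t_jg_j)}=e^{-\mathsf a|S|}\,\mathbb E\,e^{\|g_S\|^2/2}\le Ce^{-\mathsf a|S|}.\tag{18}
$$

We claim that $\tilde\Pi(|\delta|>(1-\varepsilon)n)\le e^{-n}$. For $\gamma<1$ and small $\varepsilon$ this event is empty, so assume $\gamma\ge1$. By (17) and (18), Lemma 10 applies with
$$
F(\delta)=-|\delta|,\qquad s_0=-(1-\varepsilon)n,\qquad s_1=-\varepsilon n,\qquad\lambda=(1-\varepsilon)\mathsf a.
$$
At sizes above $(1-\varepsilon)n$, the block lies inside $\delta$ with probability at least $c$. By Lemma 8(3), the size then decreases with probability at least $n^{-1/2-o(1)}$. At sizes between $\varepsilon n$ and $(1-\varepsilon)n$, it decreases with probability at least $c$, by (17). Using successive decreases in Lemma 10(b), we obtain
$$
\frac{\log\tilde\Pi(|\delta|>(1-\varepsilon)n)}{n\log n}\le\frac{\gamma-1}2-\Big(\mathsf u+\frac12\Big)+O(\varepsilon)+o(1).
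$$
The claim follows because $\gamma<2\mathsf u+2$.

Now $\tilde{\mathbb E}B=\tilde{\mathbb E}D$ and (18) give $\tilde{\mathbb E}|\delta|\le Cp(e^{-\mathsf a}+e^{-n})\to0$. By (2), $\Pi(\emptyset)\ge(1+p^{-\mathsf u})^{-p}\to1$. Both distributions therefore concentrate on the empty model. ∎

**Proof of Corollary 7.** Fix designs for which Lemma 9(b) and Theorem 3(2) hold, the latter with $\varepsilon=0.1$ and $C_0=2+2\sigma^2$. Since $\|Y\|^2\le C_0n$ w.h.p., the two claims about $\tilde\Pi$ follow.

Here $y=\tau x_1+Z$. Let $W(\delta)$ be the right side of the proportionality in (2), multiplied by $e^{\|Z\|^2/2}$. It equals $p^{-\mathsf u|\delta|}$ times the likelihood ratio of $\mathbf N(0,L_\delta)$ to $\mathbf N(\tau x_1,I)$. Hence $\mathbb E_\star W(\delta)=p^{-\mathsf u|\delta|}$, and Markov's inequality gives $\sum_{|\delta|\ge2}W(\delta)\le p^{3-2\mathsf u}$ w.h.p. Next,
$$
y'L_{\{1\}}^{-1}y=\min_v\big(\|y-vx_1\|^2+v^2/\tau^2\big)\le\|Z\|^2+1,
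$$
so $W(\{1\})\ge cp^{-\mathsf u-1/2}$. W.h.p. every other model of size at most one satisfies
$$
y'L_\delta^{-1}y\ge\|y\|^2-\max_{j\ne1}\langle x_j,y\rangle^2\ge\|Z\|^2+\tau^2/2,
$$
because the maximum is $O(\log n)$. Therefore $\Pi(\delta\ne\{1\})\le Cp^{7/2-\mathsf u}+e^{-cn}\le1/p$.

As $k\to\infty$, the left side of (5) has a limit of at least $(1-o(1))n^{-0.6}$. The limit of the right side is $O(1/n)$. ∎

## Appendix C. Proof of Theorem 6

Fix $0<\eta<\min(\alpha,\varepsilon,1)/10$. Choose a constant $M$ so large that the right side of (11) is at least $n^{-\eta}$. Put $m=\lceil4M^2n/(\eta\log n)\rceil$.

**(a) Properties of the data.** There are $e^{O(n)}$ sets of size at most $m$. By Lemma 9(a), w.h.p. all of them satisfy $x_S'x_S\succeq cI$.

For such a set and $s<1/3$, bounding the Gaussian density gives
$$
\mathbb P_\star\big(\operatorname{dist}(y,\operatorname{span}x_S)\le s\sqrt n\mid X\big)\le(3s)^{n-m}.
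$$
A union bound with a small constant $s$ shows that w.h.p. all these distances exceed $s\sqrt n$.

For a class of VC dimension $d$, the expected largest difference between empirical and true probabilities, over $p$ independent points, is at most $C\sqrt{d/p}$ [14, Section 8.3]. Half-spaces have VC dimension $n+1$. By Markov's inequality, w.h.p. every unit vector $v$ and every $z>0$ satisfy
$$
\Big|\tfrac1p\#\{j:|\langle x_j,v\rangle|\ge z\}-\mathbb P_\star(|\langle x_1,v\rangle|\ge z)\Big|\le n^{-4\eta}.\tag{19}
$$
We fix data with these three properties.

**(b) Exits.** By the Sherman–Morrison formula,
$$
\sum_{j\in\delta}\frac{h_j(\delta\setminus\{j\})}{1+h_j(\delta\setminus\{j\})}=\sum_{j\in\delta}h_j(\delta)=\operatorname{tr}(I-L_\delta^{-1})\le n.
$$
Thus at most $2n$ selected variables have $h_j(\delta\setminus\{j\})>1$. For the others, (7) with $\mathsf J=\{j\}$ gives $\operatorname{Var}(t_j)\ge\tau^2/2$. By (10),
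$$
\mathbb ED\le\frac Jp\Big(2n+\frac{Cp\sqrt{\mathsf a}}\tau\Big).\tag{20}
$$

**(c) Entries.** Fix $\delta\ne[p]$ and condition on $\delta\cap\mathsf J$. This determines $\vartheta$, and $|\vartheta|\ge|\delta|-n$. Put $r_\vartheta=y-x_\vartheta t_\vartheta$. We claim that
$$
\frac1{p-|\delta|}\sum_{j\notin\delta}\mathbb P(|\langle x_j,r_\vartheta\rangle|\ge M)\ge n^{-2\eta}.\tag{21}
$$

*Case 1: $|\delta|\ge pn^{-2\eta}$.* Then $|\vartheta|\ge pn^{-2\eta}/2$. For a unit vector $v$, the density of $\sqrt n\langle x_1,v\rangle$ is bounded. By (19), at most $Cpn^{-3\eta}$ columns have $|\langle x_j,v\rangle|<n^{-1/2-3\eta}$. Hence
$$
\|x_\vartheta'v\|^2\ge\tfrac14pn^{-1-8\eta}\ge1.
$$
It follows that $h_j(\vartheta)\le1$ for all $j$. By (8), every probability in (21) is at least $\bar\Phi(\sqrt2M)$.

*Case 2: $|\delta|<pn^{-2\eta}$.* We first show that $\|r_\vartheta\|^2\ge m/4$ with probability at least $1/2$. If $|\vartheta|\le m$, this holds surely by the distance bound in (a). Otherwise $x_\vartheta x_\vartheta'$ has $m$ eigenvalues at least $c$, so $I-L_\vartheta^{-1}$ has $m$ eigenvalues at least $1/2$. By (8), $\|r_\vartheta\|^2$ then stochastically dominates $\chi_m^2/2$, which suffices.

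On this event, put $v=r_\vartheta/\|r_\vartheta\|$. Every column with $|\langle x_j,v\rangle|\ge\sqrt{\eta\log n/n}$ has $|\langle x_j,r_\vartheta\rangle|\ge M$. A uniform unit vector satisfies the first inequality with probability $n^{-\eta/2+o(1)}$. By (19), at least $pn^{-\eta}$ such columns lie outside $\delta$. This proves (21).

Given $\delta\cap\mathsf J$, the set $\mathsf J\setminus\delta$ is a uniform subset of $[p]\setminus\delta$ of known size, independent of $t$. Equations (11) and (21) therefore give
$$
\mathbb EB\ge n^{-3\eta}\,\mathbb E|\mathsf J\setminus\delta|=\frac Jpn^{-3\eta}(p-|\delta|).\tag{22}
$$

**(d) Conclusion.** Let $N_k=\mathbb E[p-|\delta^{(k)}|]$. By (20) and (22),
$$
N_{k+1}\le\Big(1-\frac Jpn^{-3\eta}\Big)N_k+\frac Jp\Big(2n+\frac{Cp\sqrt{\mathsf a}}\tau\Big).
$$
Iterating yields $N_k\le p\exp(-kJn^{-3\eta}/p)+n^{3\eta}(2n+Cp\sqrt{\mathsf a}/\tau)$. Since $\eta<\varepsilon/10$, the theorem follows. ∎

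## Appendix D. Technical lemmas

Part (a) of the next lemma is a version of the erasure robustness of Gaussian frames [6, 16]. We include its short proof.

**Lemma 9.** *Assume H1, with $p\to\infty$ and $p\le n^b$. Fix $\varepsilon,K,M>0$. Let $\mathcal F$ be a deterministic family of at most $e^{Kn}$ subsets of $[p]$, each of size at most $Kn$. There are constants $c,C$ not depending on $M$, and $c_M>0$, such that the following hold w.h.p.*

* *(a) Every $S\in\mathcal F$ has $\|x_S\|\le C$. Moreover, $x_S'x_S\succeq cI$ if $|S|\le(1-\varepsilon)n$, and $x_Sx_S'\succeq cI$ if $|S|\ge(1+\varepsilon)n$.*
* *(b) $\max_{i\ne j}|\langle x_i,x_j\rangle|\le C\sqrt{\log n/n}$.*
* *(c) For every $S\subseteq[p]$, at least $c_M|S|(p-|S|)$ pairs $i\in S$, $j\notin S$ satisfy $|\langle x_i,x_j\rangle|\ge M/\sqrt n$.*

*Proof.* (a) Write $x_j=\Gamma_j/\|\Gamma_j\|$, where $\Gamma$ has independent $\mathbf N(0,1/n)$ entries. W.h.p. all column norms lie in $[1/2,2]$, so it suffices to treat $\Gamma$. The upper bound follows from a union bound and the standard inequality $\mathbb P_\star(\|\Gamma_S\|>1+\sqrt K+s)\le e^{-ns^2/2}$.

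For the lower bounds, let $Q$ be whichever of $\Gamma_S,\Gamma_S'$ has more rows. Its size is $N\times k$, with $n\le N\le(K+1)n$ and $N-k\ge\varepsilon n$. For a fixed unit vector $v$, bounding the Gaussian density gives $\mathbb P_\star(\|Qv\|\le z)\le(2z)^N$.

For $s<1$, take an $s$-net of the unit sphere of $\mathbb R^k$ with at most $(3/s)^k$ points. If $\|Q\|\le C$ and the least singular value of $Q$ is at most $s$, then some net point has $\|Qv\|\le(1+C)s$. Summing over the nets and over $\mathcal F$ bounds the probability of this event by $e^{C'n}s^{\varepsilon n}$, where $C'$ does not depend on $s$. This tends to zero for a small constant $s$.

(b) Use $\mathbb P_\star(|\langle x_i,x_j\rangle|>s)\le2e^{-ns^2/2}$ and a union bound.

(c) Join $i$ and $j$ when $|\langle x_i,x_j\rangle|\ge M/\sqrt n$. Condition on $x_i,x_j$, changing a sign if necessary so that $\langle x_i,x_j\rangle\ge0$. The projections of $\Gamma_l$ on these two vectors are nonnegatively correlated Gaussians. Each other index $l$ is therefore, independently, a common neighbor with probability at least $\bar\Phi(2M)^2-\mathbb P_\star(\|\Gamma_l\|>2)$. By Hoeffding's inequality, w.h.p. every pair has at least $c_Mp$ common neighbors.

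There are then at least $c_Mp|S|(p-|S|)$ paths of length two from $S$ to its complement. Each uses an edge across the cut, and each such edge lies on at most $p$ of these paths. ∎

The last lemma is a standard combination of exponential drift with Kac's cycle formula.

**Lemma 10.** *Let $\{Z_k\}$ be an irreducible finite Markov chain with invariant law $\varpi$. Let $F$ be a real function that changes by at most $J$ in one step. Suppose that $\lambda>0$, $s_0<s_1-J$, and*
$$
\mathbb E_z\,e^{-\lambda(F(Z_1)-F(z))}\le1\qquad\text{whenever }s_0\le F(z)\le s_1.
$$
*Put $\varrho=e^{-\lambda(s_1-s_0-J)}$.*

* *(a) If $F(z)>s_1$, then $\mathbb P_z(\min_{k\le T}F(Z_k)<s_0)\le T\varrho$.*
* *(b) If, from every state, the chain hits $\{F>s_1\}$ by time $T$ with probability at least $q>0$, then $\varpi(F<s_0)\le T\varrho/q$.*

*Proof.* Let $\mathcal A=\{F>s_1\}$. One step after a visit to $\mathcal A$ we have $F>s_1-J$. The process $e^{-\lambda F(Z_k)}$ is a supermartingale until $F$ leaves $[s_0,s_1]$. By optional stopping, an excursion from $\mathcal A$ reaches $\{F<s_0\}$ with probability at most $\varrho$. A union bound over the starting time of the excursion proves (a).

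Under the hypothesis of (b), the expected hitting time of $\mathcal A$ is at most $T/q$ from every state. An excursion therefore spends expected time at most $\varrho T/q$ in $\{F<s_0\}$. With $T^+$ the first return time to $\mathcal A$, Kac's formula gives
$$
\varpi(F<s_0)=\sum_{z\in\mathcal A}\varpi(z)\,\mathbb E_z\sum_{k<T^+}\mathbf 1_{\{F(Z_k)<s_0\}}\le\frac{T\varrho}q.\qquad∎
$$
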